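# ONE IDENTITY SUFFICES: A SHORT PROOF OF LAST-ITERATE CONVERGENCE FOR f-REGULARIZED POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the explicit last-iterate rate of f-PG, the stochastic policy gradient method that pairs an f-divergence regularizer with the f-softargmax parameterization. Smoothness, the Łojasiewicz inequality and the monotonicity of the projection all follow from one performance difference identity. The proof covers every generator, temperature, step size and initialization allowed in the original theorem. The inequality printed there is false in general, because of three slips in its constants. We prove it with these corrected, and show by counterexamples that none of the three corrections can be omitted.

## 1 INTRODUCTION

Regularization keeps reinforcement learning policies away from the boundary of the simplex, where policy gradients vanish. The paper *Beyond Softmax and Entropy* (Anonymous, cited as [S]) makes this effect quantitative for a large family of f-divergences. Its main result, [S, Theorem 5.4], says that the expected gap of the last iterate of f-PG decays geometrically, down to an explicit level set by sampling noise and truncation bias.

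The original proof rests on three separate computations. Smoothness comes from the entrywise Hessians of the policy and the reward, combined with a second derivative of the resolvent. The Łojasiewicz inequality comes from an expansion of the conjugate function in logit space. Monotonicity of the projection comes from a three-term decomposition and a perturbation bound for occupancy measures. We ask: *do these three facts have a common source?*

They do. The difference between the values of two policies is an average of a linear term minus a Bregman divergence. Expanding this identity gives smoothness, maximizing it gives the Łojasiewicz inequality, and evaluating it *from the projected policy* gives monotonicity. The paper makes three contributions.

- **A short proof.** Appendices A–D contain the whole argument and use only calculus and linear algebra. They need no Hessian of the reward, no convex conjugate and no comparison of the occupancy measures of two policies.
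- **Weaker requirements.** The projection threshold may be chosen independently of the initial distribution. We also handle an arbitrary initial parameter, whereas the original argument controls only iterates that have been projected.
- **Correct constants.** We do not prove the printed inequality verbatim, because it is false. Theorem 5.3 changes it in three places, and Proposition 5.4 shows that it stays false if any one change is left out.

## 2 RELATED WORK

**Coupled parameterizations.** The algorithm, the assumptions and the overall plan (smoothness, gradient domination, improving projection) are due to [S], which builds on Geist et al. (2019), Mei et al. (2020) and Roulet et al. (2025). Another version of that work is Labbi et al. (2026a). Our numbering and remarks on constants refer to [S] only. Related projections appear in Zhang et al. (2021) and Labbi et al. (2026b).

**Performance difference arguments.** The identity goes back to Kakade & Langford (2002). Regularized forms appear in Mei et al. (2020), Lan (2023) and [S, Lemma G.3], where it serves only for the Łojasiewicz inequality. Deriving gradient domination from strong convexity of the regularizer is a known idea; see Bhandari & Russo (2019) and, closest to our Appendix B, Dai et al. (2026, Lemma 31). Liu et al. (2024) analyze exact softmax policy gradient through statewise improvement bounds. Mei et al. (2021) control the softmax Hessian by the gradient, a phenomenon also visible in our formula (11). Our contribution is to obtain the smoothness and projection estimates for general $f$ from the same identity.

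**Stochastic gradients.** We treat the estimator in the usual way (Williams, 1992; Yuan et al., 2022). The final recursion adapts the analysis of biased stochastic gradient descent (Ajalloeian & Stich, 2020), applying gradient domination after the step rather than before it.

## 3 BACKGROUND

**Markov decision process.** The sets $\mathcal S$ and $\mathcal A$ are finite, with $|\mathcal A|\ge2$. The discount is $\gamma\in(0,1)$, the kernel is $\mathsf P$, the rewards $\mathsf r$ lie in $[0,1]$, and the initial distribution is $\rho$. A policy $\pi$ has state kernel $\mathsf P_\pi$ and occupancy measure $\nu_\pi=\rho(\mathrm I-\gamma\mathsf P_\pi)^{-1}$. Thus $\nu_\pi\ge\rho$ and $\|\nu_\pi\|_1=1/(1-\gamma)$. Operations on functions of $(s,a)$ are entrywise, and $\langle x,z\rangle_s=\sum_a x(s,a)z(s,a)$.

**Assumptions.** Throughout, we make the assumptions of [S] on $\rho$, the reference policy $\pi_{\rm ref}$ and the generator $f$. We require $\rho_{\min}:=\min_s\rho(s)>0$, $\pi_{\rm ref}>\underline\pi>0$, and:

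1. $f$ is bounded and strictly convex on $[0,1/\underline\pi]$ and three times differentiable inside, with $f(1)=0$ and $f(0)=f(0^+)$;
2. as $u\downarrow0$, $f'(u)\to-\infty$ and $|f'(u)/f''(u)|$ has a finite limit;
3. $1/(uf''(u))\le\omega$ and $|f'''(u)|/f''(u)^2\le\kappa$, where $\omega\ge1$;
4. for some $\iota\in(0,1]$, $f''$ decreases on $(0,\iota]$ and is at most $f''(\iota)$ afterwards.

**f-regularized value.** For a policy $\pi$, let $u=\pi/\pi_{\rm ref}$ be its *ratios* and $D_s(\pi)=\langle\pi_{\rm ref},f(u)\rangle_s\ge0$ its divergence at $s$. Given $\lambda>0$, define

$$v_\pi(s)=\langle\pi,q_\pi\rangle_s-\lambda D_s(\pi),\qquad q_\pi=\mathsf r+\gamma\mathsf Pv_\pi. \tag{1}$$

The objective is $J(\pi)=\sum_s\rho(s)v_\pi(s)$, and the gap is $\Delta(\pi)=\max J-J(\pi)$.

At a positive policy, $D_s$ has gradient $f'(u)$ and Hessian $\operatorname{diag}(1/h)$, where

$$h:=\pi_{\rm ref}/f''(u),\qquad 0<h\le\omega\pi,\qquad \langle h,1\rangle_s\le\omega. \tag{2}$$

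As in [S], we use the finite constants $d=\sup D_s(\pi)$, $y=\sup\langle h,|f'(u)|\rangle_s$ and $\zeta=\inf\langle h,1\rangle_s$, taken over states and positive policies. Every $q_\pi$ takes values in $[-\frac{\gamma\lambda d}{1-\gamma},\frac1{1-\gamma}]$, an interval of length

$$R:=\frac{1+\gamma\lambda d}{1-\gamma}.$$

**Coupled parameterization.** For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, the policy $\pi_\theta$ maximizes $\langle\pi,\theta\rangle_s-D_s(\pi)$ at each state. Since $f'(0^+)=-\infty$, it is positive. It is therefore characterized by

$$f'(u(s,a))=\theta(s,a)-\ell(s) \tag{3}$$

for a multiplier $\ell(s)$. We write $J(\theta)$ and $\Delta(\theta)$ for the values at $\pi_\theta$.

## 4 THE REGULARIZED VALUE UNDER COUPLED PARAMETERIZATION

For a positive policy $\pi$, define the advantage and the Bregman divergence by

$$A_\pi=q_\pi-\lambda f'(u),\qquad \mathcal B_s(\pi',\pi)=D_s(\pi')-D_s(\pi)-\langle\pi'-\pi,f'(u)\rangle_s\ge0.$$

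A tilde denotes statewise centering with the weights $h$:

$$\tilde x(s,a)=x(s,a)-\langle h,x\rangle_s/\langle h,1\rangle_s.$$

**Lemma 4.1 (Performance difference).** *For any positive policy $\pi$ and any policy $\pi'$,*

$$J(\pi')-J(\pi)=\sum_s\nu_{\pi'}(s)\Big[\langle\pi'-\pi,\tilde A_\pi\rangle_s-\lambda\mathcal B_s(\pi',\pi)\Big]. \tag{4}$$

Taking $\pi'$ close to $\pi$ gives the first two derivatives of the objective.

**Theorem 4.2 (Smoothness).** *At $\pi=\pi_\theta$, we have $\nabla J(\theta)=\nu_\pi h\tilde A_\pi$ and $\|\nabla^2J(\theta)\|_2\le L/2$, where*

$$L:=8\Big(\frac{\gamma\omega}{(1-\gamma)^2}+\frac{\kappa}{1-\gamma}\Big)(\omega R+\lambda y)+\frac{4\lambda\omega}{1-\gamma}.$$

Both statements are proved in Appendix A. The number $L$ is exactly the constant $L_{\lambda,f}$ of [S, Theorem B.12], in factored form. Taking $\pi'$ optimal gives the next result.

**Theorem 4.3 (Łojasiewicz inequality).** *For every $\theta$,*

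$$\|\nabla J(\theta)\|_2^2\ \ge\ \frac{4\lambda(1-\gamma)\rho_{\min}^2}{\omega}\,\big(\min_{s,a}h(s,a)\big)^2\,\Delta(\theta).$$

The proof is in Appendix B. The weights used in [S] are $h/\langle h,1\rangle_s\le h/\zeta$, so this implies [S, Theorem 4.3] with a factor $4\omega$ to spare.

## 5 CONVERGENCE ANALYSIS OF f-PG

**The algorithm.** Starting from any $\theta_0$, f-PG iterates

$$\theta_{t+1}=\mathcal T_\tau(\theta_t+\eta g_t),$$

with the projection $\mathcal T_\tau$ described below. The vector $g_t$ is the average of $\sum_{n<H}\gamma^nX_n$ over $B$ independent trajectories $(s_n,a_n)$ of $\pi_\theta$ started from $\rho$. Here $\theta=\theta_t$ and

$$X_n=\mathsf r(s_n,a_n)\sum_{i\le n}\nabla\log\pi_\theta(a_i|s_i)-\lambda D_{s_n}(\pi_\theta)\sum_{i<n}\nabla\log\pi_\theta(a_i|s_i)-\lambda\nabla_\theta D_{s_n}(\pi_\theta).$$

**Lemma 5.1.** *Given $\theta_t$, the estimator $g_t$ of $\nabla J(\theta_t)$ has bias of norm at most $\beta$ and variance at most $\sigma^2/B$, where*

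$$\beta=\frac{2\gamma^H(H+1)\omega}{(1-\gamma)^2}\big[2+2\lambda d+\lambda(1-\gamma)y\big],\qquad \sigma^2=\frac{12\big[\omega^3+\lambda^2\gamma^2\omega^3d^2+\lambda^2(1-\gamma)^2\omega^2y^2\big]}{(1-\gamma)^4}.$$

These are the estimator and constants of [S, Appendix E]. In [S, (15)], the second sum in $X_n$ also includes $i=n$. Lemma 5.1 and Theorem 5.3 hold for that variant too, with $\gamma^2$ replaced by $1$ in the middle term of $\sigma^2$. Appendix D covers both.

**The projection.** Let $0<\tau\le\underline\pi/2$. At each state, the operator $\mathcal U_\tau$ raises to $\tau$ every ratio that is at most $\tau/2$. It takes the required mass from an action $a^*_s$ of largest ratio. That ratio is at least $1$ and the mass moved is at most $\tau$, so the ratio of $a^*_s$ stays at least $1/2$. Hence all ratios of $\mathcal U_\tau\pi$ exceed $\tau/2$. We let $\mathcal T_\tau\theta$ be any parameter of $\mathcal U_\tau\pi_\theta$; one exists by (3).

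Call such a $\tau$ *admissible* if

$$\Gamma:=\lambda\big(f'(1/2)-f'(\tau)\big)\ge2R.$$

The threshold used in [S] is

$$\tau_{\lambda,f}=\min\Big\{[f']^{-1}\Big(-\frac{16+8\gamma\lambda d}{\lambda(1-\gamma)^2\rho_{\min}}\Big),\ [f']^{-1}\big(-4|f'(\tfrac12)|\big),\ \frac{\underline\pi}2\Big\}.$$

It is admissible, since it gives $\Gamma\ge\frac34\lambda|f'(\tau_{\lambda,f})|\ge6R$. Define

$$m:=\frac{\underline\pi}{\sup_{\tau/2\le u<1/\underline\pi}f''(u)}>0,\qquad \mu:=\frac{4\lambda(1-\gamma)\rho_{\min}^2m^2}{\omega}. \tag{5}$$

Then $h\ge m$ whenever all ratios are at least $\tau/2$.

**Lemma 5.2.** *If $\tau$ is admissible and $\pi^+:=\mathcal U_\tau\pi\ne\pi$, then*

$$J(\pi^+)-J(\pi)\ge\frac{\mu}{6L}\,\Delta(\pi^+).$$

The proof is in Appendix C. So at every point, either Theorem 4.3 holds with constant $\mu$, or the projection contracts the gap by itself. This gives the main result, proved in Appendix D.

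**Theorem 5.3.** *Let $\lambda>0$ and $0<\eta\le1/(2L)$, and let $\tau$ be admissible, for instance $\tau=\tau_{\lambda,f}$. For all $\theta_0$, all $B,H\ge1$ and all $t\ge0$,*

$$\mathbb E\,\Delta(\theta_t)\le\Big(1-\frac{\mu\eta}4\Big)^t\Delta(\theta_0)+\frac{3\eta L\sigma^2}{2B\mu}+\frac{3\beta^2}{2\mu}. \tag{6}$$

**Comparison with the printed statement.** [S, Theorem 5.4] takes $\tau=\tau_{\lambda,f}$ and restricts the temperature. The explicit form of the restriction, from [S, Lemma E.5], is

$$\lambda\le\frac4{(1-\gamma)^2\rho_{\min}}\min\Big\{\frac4{|f'(\iota)|},\frac1{|f'(1/2)|},\frac4{|f'(\underline\pi/2)|}\Big\}. \tag{7}$$

This forces $\tau\le\iota$, so that $m=\underline\pi/f''(\tau/2)$. The printed conclusion is

$$\mathbb E\,\Delta(\theta_t)\le\Big(1-\frac{\underline\mu\eta}4\Big)^t\Delta(\theta_0)+\frac{6\eta\sigma^2}{B\underline\mu}+\frac{6\beta^2}{\underline\mu},\qquad \underline\mu=\frac{\lambda(1-\gamma)\rho_{\min}^2\zeta^2\underline\pi^2}{\omega^2f''(\tau)^2}. \tag{8}$$

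Besides improving $6$ to $3/2$, inequality (6) makes three changes. Each corrects a slip in the original proof.

- **(a)** The factor $\zeta^2/\omega^2$ becomes $4/\omega$. The normalization of the weights is lost between [S, Theorem 4.3] and [S, Lemma 5.3].
- **(b)** The value $f''(\tau)$ becomes $f''(\tau/2)$. The projection does not raise ratios lying in $(\tau/2,\tau)$.
- **(c)** The noise term gains a factor $L$. The last recursion in the proof of [S, Theorem E.6] contains $3\eta^2L\sigma^2/(2B)$, which unrolls to $6\eta L\sigma^2/(B\underline\mu)$.

**Proposition 5.4.** *Under the assumptions of [S], including (7), inequality (8) is false in general. It remains false if only two of the changes (a), (b), (c) are made.*

The counterexamples are in Appendix E and play no part in proving Theorem 5.3. They leave open whether $L$ can be dropped for particular generators such as KL.

**Specific divergences.** Changes (a) and (b) together cost nothing for the generators studied in [S]. For KL, $\omega=\zeta=1$, so $\mu=\underline\mu$. For $\alpha$-Tsallis with $0<\alpha<1$, we have $f''(u)=u^{\alpha-2}$, $\omega=\underline\pi^{\alpha-1}$ and $\zeta=1$. Then $\mu/\underline\mu=(4\underline\pi)^{\alpha-1}$, which is at least $1$ in the range $\underline\pi\le1/4$ considered there.

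A larger threshold improves the rate. For KL, $\tau=\frac12\min\{e^{-2R/\lambda},\underline\pi\}$ is admissible. This choice removes $\rho_{\min}$ and one power of $1-\gamma$ from the exponent in $\mu$.

## 6 CONCLUSION

The three structural properties behind the convergence of f-PG are consequences of identity (4). Two choices keep the argument short. Centering the advantage with the weights $h$ cancels the second derivative of the multiplier, and using the projected policy as base point makes every term of the improvement nonnegative. It would be interesting to know for which generators the noise term can be made independent of $L$.

## REFERENCES

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous [S]. Beyond softmax and entropy: f-regularized policy gradients with coupled parametrizations. Manuscript under double-blind review.

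J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.

Q. Dai, Y. Liu, and Z. Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.

M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

S. Labbi, D. Tiapkin, P. Mangold, and E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization & coupled regularization. arXiv:2601.12604, 2026a.

S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines. Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357, 2026b.

G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*, 2023.

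J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.

V. Roulet, T. Liu, N. Vieillard, M. E. Sander, and M. Blondel. Loss functions and operators generated by f-divergences. *ICML*, 2025.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

R. Yuan, R. M. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

J. Zhang, J. Kim, B. O'Donoghue, and S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

# APPENDIX

## A THE IDENTITY AND SMOOTHNESS OF THE OBJECTIVE

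**Proof of Lemma 4.1.** By (1),

$$\big[(\mathrm I-\gamma\mathsf P_{\pi'})(v_{\pi'}-v_\pi)\big](s)=\langle\pi'-\pi,q_\pi\rangle_s-\lambda\big(D_s(\pi')-D_s(\pi)\big).$$

The right side equals $\langle\pi'-\pi,A_\pi\rangle_s-\lambda\mathcal B_s(\pi',\pi)$. Centering $A_\pi$ changes nothing, because $\pi'-\pi$ sums to zero at each state. Multiply by $\nu_{\pi'}(s)$ and sum over $s$. ∎

**Proof of Theorem 4.2.** Fix $z$ with $\|z\|_2=1$. Dots denote derivatives along $\theta+\varepsilon z$ at $\varepsilon=0$, and we drop the subscript $\pi$.

*The policy.* The implicit function theorem allows us to differentiate (3), which gives $\dot\pi=h(z-\dot\ell)$. Since $\dot\pi$ sums to zero at each state, $z-\dot\ell=\tilde z$. The weights $h$ are differentiable as well, with $\dot h=k\dot\pi$, where $k=-f'''(u)/f''(u)^2\in[-\kappa,\kappa]$. So $\pi_\theta$ is twice differentiable, and

$$\dot\pi=h\tilde z,\qquad \ddot\pi=kh\tilde z^2-\ddot\ell\,h. \tag{9}$$

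We also have

$$\tilde z^2\le2,\qquad \langle h,\tilde z^2\rangle_s\le\langle h,z^2\rangle_s\le\omega,\qquad \|\dot\pi(\cdot|s)\|_1\le\omega. \tag{10}$$

The first bound holds because $\tilde z(s,a)$ is an average of differences $z(s,a)-z(s,b)$. The second compares a variance with a second moment. The third follows from the second by Cauchy–Schwarz and (2).

*The objective.* Put $\pi'=\pi_{\theta+\varepsilon z}$ in (4). The bracket equals

$$\varepsilon\langle\dot\pi,\tilde A\rangle_s+\frac{\varepsilon^2}2\Big(\langle\ddot\pi,\tilde A\rangle_s-\lambda\langle\dot\pi^2,1/h\rangle_s\Big)+o(\varepsilon^2).$$

Insert (9). As $\langle h,\tilde A\rangle_s=0$, the term with $\ddot\ell$ vanishes and $\langle\dot\pi,\tilde A\rangle_s=\langle h\tilde A,z\rangle_s$. The coefficient of $\varepsilon$ gives $\nabla J=\nu h\tilde A$. The coefficient of $\varepsilon^2$ gives

$$\ddot J=\sum_{s,a}h\tilde A\,\big(2\dot\nu z+\nu k\tilde z^2\big)-\lambda\sum_{s,a}\nu h\tilde z^2. \tag{11}$$

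Now $|\tilde q|\le R$, and centering at most doubles the $h$-weighted $\ell_1$ norm of $f'(u)$. Therefore $\langle h,|\tilde A|\rangle_s\le\omega R+2\lambda y$. Moreover $\dot\nu=\gamma\nu\dot{\mathsf P}_\pi(\mathrm I-\gamma\mathsf P_\pi)^{-1}$, so $\|\dot\nu\|_1\le\gamma\omega/(1-\gamma)^2$ by (10). Hence

$$|\ddot J|\le(\omega R+2\lambda y)\Big(\frac{2\gamma\omega}{(1-\gamma)^2}+\frac{2\kappa}{1-\gamma}\Big)+\frac{\lambda\omega}{1-\gamma}\le\frac L2.\qquad∎$$

## B NON-UNIFORM ŁOJASIEWICZ INEQUALITY

**Proof of Theorem 4.3.** Let $\pi=\pi_\theta$ and let $\pi'$ be optimal. Fix $s$ and put $\delta=(\pi'-\pi)(\cdot|s)$. This vector sums to zero, so $\|\delta\|_2^2\le\|\delta\|_\infty\|\delta\|_1\le\|\delta\|_1^2/2$. At any positive policy, Cauchy–Schwarz and (2) give

$$\sum_a\frac{\delta(a)^2}{h(s,a)}\ge\frac{\|\delta\|_1^2}\omega\ge\frac{2\|\delta\|_2^2}\omega.$$

Taylor's formula on the segment from $\pi$ to $\pi'$ then yields $\mathcal B_s(\pi',\pi)\ge\|\delta\|_2^2/\omega$. So the bracket in (4) is at most

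$$\|\delta\|_2\|\tilde A_\pi(s,\cdot)\|_2-\frac\lambda\omega\|\delta\|_2^2\ \le\ \frac\omega{4\lambda}\|\tilde A_\pi(s,\cdot)\|_2^2\ \le\ \frac{\omega\,\|\nabla J(\theta)\|_2^2}{4\lambda\rho_{\min}^2(\min h)^2}.$$

The last step uses $\nabla J=\nu_\pi h\tilde A_\pi$. Sum against $\nu_{\pi'}$, whose mass is $1/(1-\gamma)$. ∎

## C MONOTONE IMPROVEMENT

Since $f''(\tau/2)\ge2/(\omega\tau)$ and $L\ge4\lambda\omega/(1-\gamma)$, definition (5) gives

$$\frac m\omega\le\frac{\underline\pi\tau}2\le1,\qquad \frac\mu L\le\frac{(1-\gamma)\rho_{\min}m^2}{\omega^2}\le1. \tag{12}$$

**Proof of Lemma 5.2.** *The gain.* Apply (4) with base point $\pi^+$ and $\pi'=\pi$, and discard the Bregman term:

$$J(\pi^+)-J(\pi)\ge\sum_s\nu_\pi(s)\sum_{a\text{ raised}}(\pi^+-\pi)(a|s)\,\big[A_{\pi^+}(s,a)-A_{\pi^+}(s,a_s^*)\big].$$

Under $\pi^+$, a raised action has ratio $\tau$ and $a_s^*$ has ratio at least $1/2$. So each bracket is at least $\Gamma-R\ge\Gamma/2$. Some action is raised, and it receives mass at least $\underline\pi\tau/2\ge m/\omega$. Thus

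$$J(\pi^+)-J(\pi)\ge\frac{\rho_{\min}m\Gamma}{2\omega}. \tag{13}$$

*The remaining gap.* At $\pi_{\rm ref}$, the function $D_s$ vanishes and its gradient is a constant vector. On the segment from $\pi_{\rm ref}$ to $\pi^+$ we have $h\ge m$. Taylor's formula gives

$$D_s(\pi^+)\le\frac{\|(\pi^+-\pi_{\rm ref})(\cdot|s)\|_2^2}{2m}\le\frac1m.$$

Next, $\tau\le1/4$ and $f''\ge2/\omega$ on $[\frac14,\frac12]$, so $\lambda\le2\omega\Gamma$. Also $m\le\omega\le\omega\Gamma$. Since the rewards lie in $[0,1]$,

$$\Delta(\pi^+)\le\frac{1+\lambda/m}{1-\gamma}\le\frac{3\omega\Gamma}{(1-\gamma)m}.$$

By (12), $\frac\mu{6L}\Delta(\pi^+)$ is therefore at most the right side of (13). ∎

## D CONVERGENCE OF STOCHASTIC POLICY GRADIENT

**Proof of Lemma 5.1.** The expectation $\mathbb E[\mathsf r(s_n,a_n)-\lambda D_{s_n}(\pi_\theta)]$ is a finite sum over trajectories. By the product rule, its gradient is $\mathbb EX_n$.

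By (2), (9) and (10), $\|\nabla\log\pi_\theta(a|s)\|_2\le2\omega$ and $\|\nabla_\theta D_s(\pi_\theta)\|_2\le2y$. Hence

$$\|X_n\|_2\le x_n:=2\big[(n+1)\omega+n\lambda\omega d+\lambda y\big].$$

This bound is uniform in $\theta$, so termwise differentiation gives $\nabla J=\sum_{n\ge0}\gamma^n\mathbb EX_n$. The bias is thus at most $\sum_{n\ge H}\gamma^nx_n$. This is at most $\beta$, because $\sum_{n\ge H}(n+1)\gamma^n\le(H+1)\gamma^H/(1-\gamma)^2$.

The estimate from a single trajectory has norm at most

$$\sum_{n\ge0}\gamma^nx_n=\frac{2\big[\omega+\gamma\lambda\omega d+(1-\gamma)\lambda y\big]}{(1-\gamma)^2}\le\sigma.$$

Independence of the $B$ trajectories gives the variance bound. In the variant [S, (15)], the extra term has mean zero and turns $n\lambda\omega d$ into $(n+1)\lambda\omega d$. The same computation then applies. ∎

**Proof of Theorem 5.3.** Every $\theta$ satisfies

$$\Big(1+\frac{\eta\mu}3\Big)\Delta(\mathcal T_\tau\theta)\le\Delta(\theta)+\frac\eta3\|\nabla J(\theta)\|_2^2. \tag{14}$$

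Indeed, if the projection changes $\pi_\theta$, this follows from Lemma 5.2 and $\eta\le1/(2L)$. Otherwise $h\ge m$, and it follows from Theorem 4.3.

Let $G=\nabla J(\theta_t)$ and $\theta=\theta_t+\eta g_t$. By Theorem 4.2 and $(a+b)^2\le\frac32a^2+3b^2$,

$$\Delta(\theta)\le\Delta(\theta_t)-\eta\langle G,g_t\rangle+\frac{L\eta^2}4\|g_t\|_2^2,\qquad \|\nabla J(\theta)\|_2^2\le\frac32\|G\|_2^2+\frac{3L^2\eta^2}4\|g_t\|_2^2.$$

Insert both into (14) and take the expectation given $\theta_t$. Write $\bar g=\mathbb E[g_t|\theta_t]$. Using $L\eta\le1$ and Lemma 5.1,

$$\begin{aligned}
\Big(1+\frac{\eta\mu}3\Big)\mathbb E[\Delta(\theta_{t+1})|\theta_t]
&\le\Delta(\theta_t)+\frac\eta2\|G\|_2^2-\eta\langle G,\bar g\rangle+\frac{L\eta^2}2\Big(\|\bar g\|_2^2+\frac{\sigma^2}B\Big)\\
&\le\Delta(\theta_t)+\frac\eta2\|G-\bar g\|_2^2+\frac{L\eta^2\sigma^2}{2B}.
\end{aligned}$$

Bound $\|G-\bar g\|_2$ by $\beta$ and unroll, using $\sum_{i\ge1}(1+\eta\mu/3)^{-i}=3/(\eta\mu)$. Finally, $\eta\mu\le1$ by (12), so $(1+\eta\mu/3)^{-1}\le1-\eta\mu/4$. This gives (6). ∎

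## E COUNTEREXAMPLES TO THE PRINTED CONSTANTS

This appendix proves Proposition 5.4. Each example has a single state, uses $\tau=\tau_{\lambda,f}$, and works whether or not the other two changes are made.

### E.1 Change (a)

Take two actions, uniform $\pi_{\rm ref}$, $\underline\pi=1/4$ and $\gamma=1/2$. For $c\in(0,1]$, let $f(u)=c\,u\log u$ and $\lambda=1/c$. Then $\omega=\kappa=\zeta=1/c$, and (7) holds with $\iota=1$.

The quantities $\lambda d$, $y$ and $\tau$ do not depend on $c$. So $L$ is proportional to $c^{-2}$, while $\underline\mu$ is proportional to $c^{-3}$. For $\eta=1/(2L)$ and small $c$, we get $1-\underline\mu\eta/4<0$. With $t=1$, a suboptimal $\theta_0$ and large $B,H$, the right side of (8) is negative.

### E.2 Change (b)

Keep the same actions, $\pi_{\rm ref}$ and $\underline\pi$. Let $\mathsf r=0$, $\lambda=1$, $\gamma=N^{-2}$ and $u_0=\frac34e^{-16}$, with $N$ large. Define $f$ by $f(1)=f'(1)=0$, with $uf''(u)$ smooth, nonincreasing, equal to $N$ for $u\le u_0$, and equal to $1$ for $u\ge u_0+1/N$.

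The assumptions and (7) hold with $\omega=\iota=1$. We have $d=O(N)$, so $\tau\to e^{-16}$. Since $\zeta\ge1/2$, the constant $\underline\mu$ stays bounded away from zero.

Start at the ratios $(u_0,2-u_0)$. As $u_0>\tau/2$ and the estimator is bounded, the first projection is inactive for small $\eta$. In (8) with $t=1$, let $B,H\to\infty$ and then $\eta\to0$. This gives

$$\|\nabla J(\theta_0)\|_2^2\ge\underline\mu\,\Delta(\theta_0)/4.$$

The right side is bounded away from zero, because $\Delta(\theta_0)\ge f(2-u_0)/2$. But $f'(u_0)$ is bounded and the first action has $h=O(1/N)$. The two coordinates of $\nabla J=\nu h\tilde A$ are opposite, so both are $O(1/N)$. This is a contradiction for large $N$.

### E.3 Change (c)

Here $f''$ oscillates on the scale of one step. The iterates linger where the noise is small, and this makes them drift downhill.

**Construction.** Take three actions and

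$$\mathsf r=(1,0,0),\quad \pi_{\rm ref}=(\tfrac14,\tfrac12,\tfrac14),\quad \underline\pi=\tfrac15,\quad \lambda=B=H=1,\quad \gamma=\tfrac1N,\quad \eta=\tfrac cN.$$

Start from $\pi_0\propto\pi_{\rm ref}\exp(\mathsf r-c^2z)$. The vector $z$ is fixed below, and $c>0$ is then taken small. Put $x=\pi_0(1)$, which is close to $e/(e+3)$.

Fix a smooth $1$-periodic function $\phi$ with values in $[10^{-4},1/5]$ that equals each endpoint on two fifths of the period. Set

$$\Phi(Y)=\int_0^Y\phi,\qquad \bar\phi=\int_0^1\phi,\qquad \hat\phi=\frac{\int_0^11/\phi}{\int_0^11/\phi^2}.$$

Then $\hat\phi/\bar\phi\le1/320$. Define a smooth periodic function $F$, with values in $[1,10^4]$, by

$$\frac{F(\Phi(Y))}x+\frac1{1-x}=\frac1{\phi(Y)}. \tag{15}$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. Define $f$ by $f(1)=f'(1)=0$ and

$$uf''(u)=1+\psi\big(\sqrt N(u/4-x)\big)\,\big[F\big(N(u/4-x)\big)-1\big].$$

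As $N\to\infty$, $f'\to\log$ uniformly. The assumptions and (7) hold with $\omega=1$, $\iota=10^{-4}$ and $\kappa=O(N)$. Thus $L=O(N)$ uniformly in small $c$, and $\eta\le1/(2L)$ once $c$ is small.

Also $\sigma=O(1)$ and $\beta=O(1/N)$. Since $\zeta\ge10^{-4}$ and $\tau\to e^{-16}$, both $\mu$ and $\underline\mu$ stay between positive constants. Write $j=(1-\gamma)J=\pi(1)-D(\pi)$. A bound without the factor $L$ would therefore imply

$$N\,\mathbb E[j(\theta_t)-j(\theta_0)]\ge-C, \tag{16}$$

with $C$ independent of $t$ and of large $N$.

**The limit $N\to\infty$.** Near $\pi_0$ we have $h(2)=\pi(2)$ and $h(3)=\pi(3)$. By (9), the Jacobian of $\pi_\theta$ is

$$M(p)=p\,bb^\top+\frac{\pi(2)\pi(3)}{1-\pi(1)}\,ww^\top,$$

where

$$\frac1p=\frac1{h(1)}+\frac1{1-\pi(1)},\qquad b=\Big(1,\frac{-\pi(2)}{1-\pi(1)},\frac{-\pi(3)}{1-\pi(1)}\Big),\qquad w=(0,1,-1).$$

From now on, $b$ and the coefficient of $ww^\top$ are evaluated at $\pi_0$.

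Consider $\theta=\theta_0+Z/N$ and put $Y=\langle b,Z\rangle$. Integrate the Jacobian along the segment from $\theta_0$. By (15), $\Phi$ solves the limiting differential equation for $N(\pi(1)-x)$. Hence, locally uniformly in $Z$,

$$p\to\phi(Y),\qquad N(\pi_\theta-\pi_0)\to M(0)Z+\Phi(Y)b.$$

The last vector differs from $M(\bar\phi)Z$ by a bounded amount. Moreover $\mathsf r-f'(u)\to c^2z$, up to an additive constant.

The estimator equals $\nabla j+(\mathbf 1_{a_0=1}/\pi(1)-1)\nabla\pi(1)$. For fixed $t$, there are finitely many action sequences, and the projection is inactive when $N$ is large. So $N(\theta_k-\theta_0)$, for $k\le t$ and modulo constant vectors, converges in law to the chain

$$Z_{k+1}=Z_k+c\,\xi_k\phi(Y_k)\,b+c^3M(\phi(Y_k))z,\qquad Z_0=0,\quad Y_k=\langle b,Z_k\rangle.$$

The $\xi_k$ are independent copies of the centered variable $\mathbf 1_{a=1}/x-1$, with $a\sim\pi_0$. The left side of (16) thus tends to

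$$c^5t\,\big\langle M(\bar\phi)z,\,M(\phi_t)z\big\rangle+O(1),\qquad \phi_t:=\frac1t\sum_{k<t}\mathbb E\phi(Y_k), \tag{17}$$

where the $O(1)$ term is bounded in $t$.

**The drift is negative.** By the definition of $\hat\phi$, there is a smooth periodic $\chi$ with $\phi^2\chi''=\phi-\hat\phi$. Taylor's formula gives

$$\mathbb E[\chi(Y_{k+1})-\chi(Y_k)]=\tfrac12c^2\|b\|_2^4\operatorname{Var}(\xi_0)\,\mathbb E[\phi(Y_k)-\hat\phi]+O(c^3).$$

Summing over $k<t$ yields $\phi_t=\hat\phi+O(c+1/(c^2t))$.

At $c=0$ we have $b=(1,-\frac23,-\frac13)$. Choose $z$ so that $M(\bar\phi)z=12b+w$ there. Then $M(\hat\phi)z=12(\hat\phi/\bar\phi)b+w$, and

$$\big\langle M(\bar\phi)z,\,M(\hat\phi)z\big\rangle=220\,\hat\phi/\bar\phi-2<-1.$$

By continuity, for a small fixed $c>0$, expression (17) tends to $-\infty$ as $t\to\infty$. This contradicts (16). ∎
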